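# Conditional Value-at-Risk and Average Value-at-Risk: Finite Sample Confidence Intervals of Asymptotically Optimal Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider linear regression with $k$ predictors and $N$ iid errors. We construct a randomized confidence interval for the conditional Value-at-Risk that has at least nominal coverage for every sample size, every full rank design and every error distribution. The construction extends to mixtures of quantiles whose levels stay away from 0 and 1. It also covers Average Value-at-Risk, given a bound on a standardized third moment of the tail excess.

Suppose that the errors have more than two moments and a positive, mildly smooth density at the relevant quantiles. Under a Lindeberg condition and a growth condition on $k$, the intervals are then asymptotically no longer than the normal approximation intervals of the least squares residuals method. Under a further restriction on $k$, an adaptive version attains the semiparametric lower bound. For Value-at-Risk the growth condition is $k=o(N)$ and $k^3\log^2(eN/k)=o(N(1+d^2)^2)$, where $d$ is the Mahalanobis distance of the prediction point from the center of the design. For Gaussian designs this condition is necessary up to logarithmic factors.

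*Key words:* Value-at-Risk, Average Value-at-Risk, least squares residuals, distribution-free inference, permutation tests, semiparametric efficiency

## 1. Introduction

A risk manager who estimates the risk of an asset under a market scenario also needs to know how far off the estimate may be. The usual answer is a normal approximation. Its accuracy depends on features of the loss distribution that are hard to verify, such as its density at a high quantile. This paper replaces the approximation by a finite sample guarantee, and determines when this can be done without loss of asymptotic precision.

Let $F$ be a cumulative distribution function (cdf) with left side quantile function $Q$. For a probability measure $\mu$ on $(0,1)$, consider the risk measure
$$\rho(F)=\int Q(u)\,d\mu(u).$$
The point mass at $\alpha$ gives $\mathsf{V@R}_\alpha$, and the uniform distribution on $(\alpha,1)$ gives $\mathsf{AV@R}_\alpha$. We call $\rho$ *trimmed* if $\mu$ has compact support in $(0,1)$. Value-at-Risk and the mixed quantile approximations of Average Value-at-Risk are trimmed.

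We observe
$$Y_i=\beta_0+\beta^\top X_i+\varepsilon_i,\qquad i=1,\dots,N,$$
where the errors are iid with unknown cdf $F$. The predictors $X_i\in\mathbb R^k$ are deterministic. Random predictors independent of the errors are handled by conditioning. The target is the conditional risk $\theta=\beta_0+\beta^\top x+\rho(F)$ at a given point $x$.

Chun, Shapiro and Uryasev (2011) studied the least squares residuals (LSR) estimator $\tilde\theta$, which adds the empirical risk of the residuals to the least squares prediction. Their main results give its consistency and asymptotic variance for $\mathsf{V@R}_\alpha$ and $\mathsf{AV@R}_\alpha$, with $k$ fixed. In growing dimension, Mammen (1996) expanded the empirical process of residuals, and He et al. (2023) proved asymptotic normality in expected shortfall regression for $k^2=o(N)$. Intervals based on these results are approximate.

The closest finite sample result we know is due to Chernozhukov et al. (2009), who invert a sign test in the more general quantile regression model. Projecting their joint region onto $\theta$ is conservative even in the limit, since a $\chi^2_{k+1}$ critical value replaces a $\chi^2_1$ one. The permutation tests of Lei and Bickel (2021) and Guan (2023) have finite sample guarantees for a slope, but they do not locate a quantile of the errors. Intervals that are both valid in finite samples and asymptotically efficient were obtained by Romano and Wolf (2000) for the mean of a bounded variable.

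We obtain this combination for conditional risk. Coverage for trimmed $\rho$ needs no assumption on $F$, while the statements on length need the regularity and growth conditions of Section 3. Several ingredients are borrowed:

- Maximization over a confidence set for nuisance parameters is due to Berger and Boos (1994); see also Dufour (2006).
- Chaudhuri and Zivot (2011) combine it with an efficient score, with asymptotic guarantees.
- Hallin et al. (2008) use signs and ranks jointly.
- Adaptive estimation of slopes goes back to Bickel (1982). Our score estimate is in the spirit of Cox (1985), and the spacing estimate is that of Siddiqui (1960).

Section 2 constructs the intervals and proves their coverage. Section 3 gives their asymptotic length and two lower bounds. Section 4 concludes, and the asymptotic proofs are in the appendices.

## 2. Basic Inference Procedures

Let $\mathbb X$ be the matrix with rows $(X_i-\bar X)^\top$, assumed to have rank $k\ge1$, and let $H$ be the orthogonal projection onto its range. Define $d\ge0$ and a unit vector $w$ by
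$$\sqrt N\,\mathbb X(\mathbb X^\top\mathbb X)^{-1}(x-\bar X)=d\,w,$$
with $w=0$ if $x=\bar X$. Then $d$ is the Mahalanobis distance from $\bar X$ to $x$, $\sum_i w_i=0$, and
$$\sqrt N\,b^\top(x-\bar X)=d\,w^\top\mathbb Xb,\qquad b\in\mathbb R^k.\tag{1}$$
Write $\mathrm{sd}$ for the usual sample standard deviation (zero for a single value), and $\Phi,\varphi$ for the standard normal cdf and density. Functions act on vectors coordinatewise. If $y_\pi$ is a uniformly random rearrangement of $y\in\mathbb R^N$, then
$$\mathbb E(w^\top y_\pi)^2=\|w\|^2\,\mathrm{sd}(y)^2,\qquad \mathbb E\|Hy_\pi\|^2=k\,\mathrm{sd}(y)^2.\tag{2}$$

Fix a confidence level $1-\delta$ and tuning constants $\eta\in(0,\delta/2)$, $\kappa\in(0,1/2]$. Put
$$L=\sqrt{2\log(3/\eta)},\qquad z_\eta=\Phi^{-1}(1-\delta/2+\eta),$$
so that $z_0$ is the usual normal critical value. Independently of the data, draw a uniformly random *pilot* set $S$ of $m=\lceil\kappa N\rceil$ indices. Let $T$ be its complement and $n=N-m$.

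For each candidate slope $b$, compute the following from $r=Y-\mathbb Xb$.

**(a) Pilot estimates.** Let $\hat Q$ be the empirical quantile function of $(r_i)_{i\in S}$, extended by constants outside $(0,1)$. Let $\psi$ be a score function determined by the unordered pilot values. The simplest choice is the *linear score* $\psi(y)=y-\bar r_S$. Put
$$\hat g(u)=\frac{\hat Q(u+\kappa)-\hat Q(u-\kappa)}{2\kappa},\qquad \hat\tau=\mathrm{sd}\big(\psi(r_i)\big)_{i\in S},\qquad \hat\gamma=\frac{\mathrm{sd}\big([r_i-\hat Q(\alpha)]_+\big)_{i\in S}}{1-\alpha}.$$

**(b) Order statistics.** Let $r_{(1)}\le\dots\le r_{(n)}$ be the ordered values of $(r_i)_{i\in T}$, with $r_{(0)}=-\infty$ and $r_{(n+1)}=\infty$.

**(c) Permutation quantiles.** With $\psi$ held fixed, let $c(z)$ be the $\Phi(z)$-quantile of $w^\top\psi(r_\pi)$.

Call $b$ *admissible* if $\|Hr\|^2\le k\,\mathrm{sd}(r)^2/\eta$. Call the pair $(b,z)$ admissible if, in addition, $|z|\le L$ and $w^\top\psi(r)=c(z)$.

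**Interval for a trimmed risk measure.** For the empirical cdf $G$ of $n$ points in $(0,1)$, put
$$R(G,z)=\sqrt N\int\hat g(u)\,(G(u)-u)\,d\mu(u)-\hat\tau dz.$$
Let $R^*$ be the $(1-\delta+2\eta)$-quantile of $|R(G,Z)|$ when the $n$ points are iid uniform, $Z$ is an independent standard normal variable, and $\hat g,\hat\tau$ are held fixed. Let $\mathcal C$ be the smallest closed interval containing
$$b^\top(x-\bar X)+\int r_{(nG(u)+j)}\,d\mu(u),\qquad j=0,1,\tag{3}$$
for all admissible $(b,z)$ and all $G$ with $\sup_u|G(u)-u|\le L/\sqrt n$ and $|R(G,z)|\le R^*$.

**Interval for $\mathsf{AV@R}_\alpha$.** Let $\mathcal F_K$ be the class of error distributions for which $V=[\varepsilon-Q(\alpha)]_+$ satisfies
$$0<\mathbb E|V-\mathbb EV|^3\le K(\operatorname{Var}V)^{3/2}<\infty.\tag{4}$$
For real $q$ and $A$, put $V_i=q+[r_i-q]_+/(1-\alpha)-A$ and $Z_1=\sum_TV_i/(\sum_TV_i^2)^{1/2}$, with $0/0=0$. Let $\eta'=\eta+25K/\sqrt n$. If $\eta'\ge\delta/2$, take $\mathcal C=\mathbb R$. Otherwise, let $\mathcal C$ be the smallest closed interval containing $b^\top(x-\bar X)+A$ whenever $(b,z)$ is admissible, $r_{(j)}\le q\le r_{(j+1)}$ for some $j$ with $|j-n\alpha|\le L\sqrt n$, and
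$$|Z_1|\le L,\qquad |\hat\gamma Z_1+\hat\tau dz|\le z_{\eta'}\sqrt{\hat\gamma^2+\hat\tau^2d^2}.\tag{5}$$

**THEOREM 1.** *For every $N$, every design of rank $k$, every $x,\beta_0,\beta$ and every measurable rule for choosing $\psi$,*
$$\Pr(\theta\in\mathcal C)\ge1-\delta.$$
*This holds for every $F$ if $\rho$ is trimmed, and for every $F\in\mathcal F_K$ if $\rho=\mathsf{AV@R}_\alpha$.*

*Proof.* Take $b=\beta$. We may write $r_i=Q_r(U_i)$, where the $U_i$ are iid uniform and $Q_r=\beta_0+\beta^\top\bar X+Q$. The pairs $(U_i,\mathbb I\{i\in S\})$ are exchangeable. Let $\mathcal G$ be the $\sigma$-field generated by their unordered collection. Given $\mathcal G$, their arrangement is uniform. By (2) and Markov's inequality, $\beta$ is inadmissible with probability at most $\eta$.

The score $\psi$ is $\mathcal G$-measurable, so the conditional law of $w^\top\psi(r)$ is its permutation law. The randomized probability integral transform gives a standard normal $Z$, independent of $\mathcal G$, with $w^\top\psi(r)=c(Z)$ almost surely. Let $G$ be the empirical cdf of $(U_i)_{i\in T}$. Both $G$ and the unordered pilot values are $\mathcal G$-measurable, and they are independent of each other. Hence the pilot values, $G$ and $Z$ are mutually independent. Since $Q_r$ is nondecreasing,
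$$r_{(nG(u))}\le Q_r(u)\le r_{(nG(u)+1)},\qquad 0<u<1.\tag{6}$$

Each of the events $|Z|>L$ and $\sup_u|G(u)-u|>L/\sqrt n$ has probability at most $\eta/3$, the second by the Dvoretzky–Kiefer–Wolfowitz inequality. Given the pilot values, $|R(G,Z)|>R^*$ has probability at most $\delta-2\eta$. Outside the four exceptional events, (6) places $\theta$ between the two numbers (3). This proves the trimmed case.

For $\mathsf{AV@R}_\alpha$, take $q=Q_r(\alpha)$, $j=nG(\alpha)$ and $A=\mathsf{AV@R}_\alpha(r_1)$. The $V_i$ are then iid with mean zero. Shao (2005) bounds the Kolmogorov distance between the law of such a self-normalized sum and $\Phi$ by $25\,\mathbb E|V_1|^3/(\sqrt n\,(\mathbb EV_1^2)^{3/2})\le25K/\sqrt n$. The variable $Z_1$ is independent of the pilot values and $Z$, and given these, (5) confines $Z_1$ to an interval. So (5) fails with probability at most
$$\eta/3+(\delta-2\eta')+50K/\sqrt n=\delta-5\eta/3.$$
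The other three exceptional events contribute at most $5\eta/3$. $\square$

**Remark 1.** Some tail restriction is unavoidable for Average Value-at-Risk, by the argument of Bahadur and Savage (1956). Adding $M$ to $Q(u)$ for $u>1-a$ raises $\theta$ by $M\mu((1-a,1))$, but changes the sample with probability at most $Na$. Let $M\to\infty$ and then $a\to0$. An interval valid for all $F$ must then be unbounded with probability at least $1-\delta$. The same argument, applied to the appropriate tail, covers every $\rho$ that is not trimmed.

## 3. Large Sample Statistical Inference

Now $F$, $\rho$, $\delta$ and $K$ are fixed, while $k$, the design, the coefficients and $x$ may depend on $N$. Let $\mathcal U$ be the support of $\mu$ in the trimmed case, and $\mathcal U=\{\alpha\}$ for $\mathsf{AV@R}_\alpha$. We assume that $\sigma^2=\operatorname{Var}\varepsilon<\infty$ and that
$$F(Q(u)+t)=u+t/g(u)+o(t)\quad\text{as }t\to0,\text{ uniformly in }u\in\mathcal U,\tag{7}$$
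with $g$ bounded away from $0$ and $\infty$. For a single level, (7) says that $F$ has a positive derivative at the quantile. The influence function of $\rho$ is, in the two cases,
$$\chi(y)=\int g(u)\big(u-\mathbb I\{y\le Q(u)\}\big)d\mu(u),\qquad \chi(y)=\frac{[y-Q(\alpha)]_+-\mathbb E[\varepsilon-Q(\alpha)]_+}{1-\alpha}.$$
Put $\omega^2=\mathbb E\chi(\varepsilon)^2>0$. Let $I=\int f'^2/f$ be the Fisher information if $F$ has an absolutely continuous density $f$, and let $I=\infty$ otherwise.

### 3.1. Length of the Intervals

We first define the *adaptive score*. Enumerate as $\phi_1,\phi_2,\dots$ the functions $(1+\nu)^{-2}\cos\nu y$ and $(1+\nu)^{-2}\sin\nu y$ with rational $\nu\ge0$. Put $J=\lceil\log(1/\kappa)\rceil$ and $\phi=(\phi_1,\dots,\phi_J)^\top$. For a distribution $P$, let
$$B=\mathbb E_P[\phi\phi^\top]+J^{-1}\mathrm{Id},\qquad a=\mathbb E_P\phi',\qquad \vartheta(P)=\frac{B^{-1}a}{\max\{J^{-1},\,a^\top B^{-1}a\}}.$$
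The adaptive score is $\psi(y)=\vartheta(\hat P)^\top\phi(y-\bar r_S)$, where $\hat P$ is the empirical distribution of $(r_i-\bar r_S)_{i\in S}$.

The growth conditions involve the known quantity $\lambda=\max\{k/N,\lambda_1,\lambda_2\}$, where
$$\lambda_1=\begin{cases}\dfrac{k^3\log^2(eN/k)}{N(1+d^2)^2}&\text{for trimmed }\rho,\\[2mm] \dfrac{k^2}{N(1+d^2)}&\text{for }\mathsf{AV@R}_\alpha,\end{cases}\qquad \lambda_2=\begin{cases}\|w\|_\infty&\text{for the linear score},\\ k\|w\|_\infty&\text{for the adaptive score}.\end{cases}$$
Take $\kappa=\min\{1/2,\lambda^{1/10}\}$. We consider two regimes.

**(R1)** $\eta=\delta/(3+\log(1/\kappa))$, $\mathbb E|\varepsilon|^p<\infty$ for some $p>2$, and the remainder in (7) is uniformly $O(|t|^{3/2})$.

**(R2)** $\eta$ is fixed and $k=O(1+d^2)$.

**THEOREM 2.** *Suppose that $\sigma^2<\infty$, that (7) holds, that $\lambda\to0$, and that (R1) or (R2) holds. For $\mathsf{AV@R}_\alpha$ suppose also that $F\in\mathcal F_K$.*

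*(i) Put $\mathrm{se}=\sqrt{(\omega^2+\sigma^2d^2)/N}$. Then $(\tilde\theta-\theta)/\mathrm{se}$ converges in distribution to the standard normal. With the linear score,*
$$\mathcal C\subset\big[\tilde\theta-(z_\eta+o_p(1))\,\mathrm{se},\ \ \tilde\theta+(z_\eta+o_p(1))\,\mathrm{se}\big].$$

*(ii) With the adaptive score, the length of $\mathcal C$ satisfies*
$$\sqrt N\,|\mathcal C|\le2z_\eta\sqrt{\omega^2+d^2/I}+o_p\big(\sqrt{1+d^2}\big).$$

Under (R1) we have $z_\eta\to z_0$, so the guarantee of Theorem 1 costs nothing to first order. Under (R2), which needs no extra moments or smoothness, the cost can be made arbitrarily small by the choice of $\eta$. Since $1/I\le\sigma^2$, with equality only for normal errors, the bound in (ii) improves on the one in (i).

If $k$ is fixed and the predictors are iid with nonsingular covariance matrix, then $\lambda\to0$ almost surely, because $\|w\|_\infty^2\le\max_iH_{ii}\to0$. The average of $d^2$ over the observed predictors equals $k$. At points with $d^2$ of order $k$, part (i) requires only $k=o(N)$ and the Lindeberg condition $\|w\|_\infty\to0$.

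**Remark 2.** In our notation, formulas (31) and (33) of Chun et al. (2011) give the variance $(\omega^2+\sigma^2(1+d^2))/N$. This is too large by $\sigma^2/N$, because the estimated intercept cancels between the prediction and the risk of the residuals. For fixed $k$ and smooth $F$, the correction also follows from classical expansions of residual empirical processes.

### 3.2. Lower Bounds

The constant in part (ii) is optimal. This is an application of the local asymptotic minimax theorem.

**THEOREM 3.** *Suppose that $I<\infty$, that (7) holds and that $\|w\|_\infty\to0$. For $\mathsf{AV@R}_\alpha$ suppose that $F\in\mathcal F_{K'}$ for some $K'<K$. Let $\mathcal C'$ be intervals with the coverage property of Theorem 1. If, under $F$ and some sequence of coefficients,*
$$\sqrt N\,|\mathcal C'|\le2(z+o_p(1))\sqrt{\omega^2+d^2/I},$$
*then $z\ge z_0$.*

Next let the $X_i$ be iid standard normal vectors, with $k=o(N)$. Then $1+d^2=(1+o_p(1))(1+\|x\|^2)$ and $\|w\|_\infty\to0$ in probability. For Value-at-Risk, the condition $\lambda_1\to0$ is sharp up to logarithms.

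**THEOREM 4.** *For this design, let $\rho=\mathsf{V@R}_\alpha$, $\delta<1/2$ and $k\log N=o(N)$, and let $x$ be deterministic with*
$$\frac{k^3}{N(1+\|x\|^2)^2\log N}\to\infty.$$
*Let $\mathcal C'$ be any intervals, possibly randomized, with coverage at least $1-\delta$ for all coefficients and all $F$. There are $c=c(\alpha)>0$ and a sequence of coefficients such that, under standard normal errors,*
$$\liminf_{N\to\infty}\Pr\big(|\mathcal C'|\ge c\,(k/N)^{3/4}(\log N)^{-1/4}\big)\ge1-2\delta.$$
*This length is of larger order than $\mathrm{se}$.*

For bounded $\|x\|$, the transition thus occurs at $k=N^{1/3}$, up to logarithmic factors.

## 4. Conclusions

Under the conditions of Theorem 2, the normal approximation for conditional risk can be replaced by a finite sample guarantee with the same asymptotic precision. With the adaptive score, the precision is the best possible.

The intervals are randomized and require an optimization over the admissible slopes. We do not claim an efficient algorithm for this. The tuning constants were chosen for the proofs, and in small samples the intervals may be long or unbounded. The logarithmic gap between Theorems 2 and 4 remains open, as does the sharpness of the growth condition for Average Value-at-Risk.

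## Appendix A: Asymptotics for the Order Statistics and Scores

Assume the hypotheses of Theorem 2. The procedures are equivariant under $Y\mapsto Y+t\mathbf 1+\mathbb Xb$, so we may take $Y=\varepsilon$, $\mathbb E\varepsilon=0$ and $\theta=\rho(F)$. Then $r=\varepsilon-\Delta$ with $\Delta=\mathbb Xb$. All remainders below are uniform over the admissible candidates.

Write $o_*$ for a quantity that tends to zero in probability after multiplication by any fixed power of $1/\eta$. Under (R2) this just means $o_p(1)$. In both regimes $L\,o_*=o_*$, and $O_p(\kappa^cJ^C)=o_*$ for $c>0$.

Put
$$D=\sqrt{1+d^2},\qquad \Lambda=\log(eN/k),\qquad s=\sqrt{k/(N\eta)}.$$
Since $1/\eta=O(\Lambda)$, we have $s\Lambda\to0$. Also $(N-1)\mathrm{sd}(r)^2\le\|\varepsilon\|^2+\|Hr\|^2$, so admissibility gives $\|Hr\|^2=O_p(k/\eta)$. As $\Delta=H\varepsilon-Hr$,
$$\|\Delta\|=O_p(s\sqrt N),\qquad |\bar\Delta_T|\le\|H\mathbf 1_S\|\,\|\Delta\|/n=O_p(s^2).\tag{8}$$
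The second bound uses $\sum_i\Delta_i=0$ and (2). Let $\mathcal V_M$ be the ball of radius $Ms\sqrt N$ in the span of $\mathbf 1$ and the columns of $\mathbb X$. Let $\hat F$ and $\hat F_T$ be the empirical cdfs of all the errors and of those indexed by $T$.

**LEMMA 1.** *Uniformly in $u\in\mathcal U$ and $|j-nu|\le L\sqrt n+1$, we have $r_{(j)}-Q(u)=O_p(s)$. In the trimmed case,*
$$r_{(j)}=Q(u)+g(u)\big[j/n-\hat F(Q(u))\big]+N^{-1/2}D\,o_*.$$
*The same holds with $T$ replaced by the whole sample.*

*Proof.* Condition on $S$ and fix $M$. Consider the events $\{Q(u)<\varepsilon_i\le Q(u)+v_i\}$, $i\in T$, with $u\in\mathcal U$ and $v\in\mathcal V_M$. By (7), their probabilities sum to at most $CNs$. By Sauer's lemma, applied to thresholds from a space of dimension $k+1$, they produce at most $e^{Ck\Lambda}$ patterns.

Let $\Xi$ be the largest absolute deviation of their count from its mean. Symmetrization and the maximal inequality for finitely many Rademacher sums give
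$$\mathbb E\Xi\le C\sqrt{k\Lambda(Ns+\mathbb E\Xi)}.$$
Since $k\le Ns^2$ and $s\Lambda\to0$, it follows that $\mathbb E\Xi=O(Ns^{3/2}\Lambda^{1/2})$. The events $\{Q(u)+v_i<\varepsilon_i\le Q(u)\}$ are treated in the same way.

The remainder in (7), averaged over $t=v_i$, is $O(s^{3/2})$ under (R1). Under (R2) it is $o(s)$, since for every $a>0$ the remainder is at most $a|t|+C_at^2$. Take $v=\Delta+t\mathbf 1$ and use (8). Uniformly in $|t|\le Ms$,
$$\frac1n\sum_{i\in T}\mathbb I\{r_i\le Q(u)+t\}=\hat F_T(Q(u))+\frac t{g(u)}+\mathcal R,\tag{9}$$
where $\mathcal R=O_p(s^{3/2}\Lambda^{1/2})$ under (R1), and $\mathcal R=o_p(s)$ in both regimes.

Now $t_0=g(u)[j/n-\hat F_T(Q(u))]$ is $O_p(L/\sqrt N)=O_p(s)$. The left side of (9) is monotone in $t$, so $r_{(j)}=Q(u)+t_0+O(\sup|\mathcal R|)$.

In the trimmed case, $\sqrt N s^{3/2}\Lambda^{1/2}/D=\eta^{-3/4}\lambda_1^{1/4}$, and under (R2) we have $\sqrt Ns=O(D)$. Hence $\sqrt N\sup|\mathcal R|=D\,o_*$. Finally, $\sup|\hat F_T-\hat F|=O_p(\sqrt{\kappa/N})$. The argument also applies with $S$ empty. $\square$

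**LEMMA 2.** *We have $\sup_{\mathcal U}|\hat g-g|=o_*$. For $\mathsf{AV@R}_\alpha$, also $\hat\gamma=\omega+o_*$.*

*Proof.* Eventually $k/N\le\kappa^{10}$, and so $m\ge\kappa^{-9}$. By (8), the fraction of pilot indices with $|\Delta_i|>\kappa^2$ is $O_p(\kappa^5/\eta)$. With probability tending to one, the empirical cdf of the pilot residuals therefore lies between $F(y-\kappa^2)-\kappa^2$ and $F(y+\kappa^2)+\kappa^2$. By (7),
$$\hat Q(u+j\kappa)=Q(u)+j\kappa g(u)+\kappa\,o_*,\qquad j=0,\pm1.$$
This gives the first claim.

Next, $\hat\gamma$ differs from $\mathrm{sd}(\chi(\varepsilon_i))_{i\in S}$ by at most $C(|\hat Q(\alpha)-Q(\alpha)|+\|\Delta\|/\sqrt m)=o_*$. That standard deviation is $\omega+o_*$, by the law of large numbers under (R2) and the Marcinkiewicz–Zygmund law under (R1). $\square$

For the linear score, let $\xi_N(y)=\xi(y)=y$. For the adaptive score, let $\xi_N=\vartheta(F)^\top\phi$, and let $\xi=\ell/I$ with $\ell=-f'/f$, or $\xi=0$ if $I=\infty$. Let $\tau_N$ and $\tau$ be the standard deviations of $\xi_N(\varepsilon)$ and $\xi(\varepsilon)$. Thus $\tau^2$ equals $\sigma^2$ or $1/I$.

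**LEMMA 3.** *We have $\xi_N\to\xi$ in $L_2(F)$ and $\hat\tau=\tau_N+o_*$. If $d>0$, every admissible pair $(b,z)$ satisfies*
$$w^\top\Delta=w^\top\xi_N(\varepsilon)-\hat\tau z+o_*.\tag{10}$$

*Proof.* **Step 1: the population score.** Only the adaptive case needs an argument. Take $B$ and $a$ at $P=F$, and put $h_N=(B^{-1}a)^\top\phi$. Then
$$\iota_N:=a^\top B^{-1}a=\mathbb Eh_N'=\max_{c\in\mathbb R^J}\big\{2\,\mathbb E[c^\top\phi']-\mathbb E(c^\top\phi)^2-\|c\|^2/J\big\},\qquad \mathbb Eh_N^2\le\iota_N.$$
By Huber (1981, Theorem 4.2), $I$ is the supremum of $(\mathbb Eh')^2/\mathbb Eh^2$ over compactly supported $C^1$ functions $h$ with $\mathbb Eh^2>0$. Periodize such an $h$ with period $2\pi j$, take Fejér means, and let $j\to\infty$. This approximates $h$ and $h'$ boundedly and pointwise by combinations of the $\phi_i$ and their derivatives. Hence $\liminf\iota_N\ge I>0$. For large $N$, therefore, $\xi_N=h_N/\iota_N$ and $\mathbb E\xi_N'=1$.

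If $I=\infty$, then $\mathbb E\xi_N^2\le1/\iota_N\to0$. If $I<\infty$, integration by parts gives $\iota_N\le I-\mathbb E(h_N-\ell)^2$. So $\iota_N\to I$ and $h_N\to\ell$.

**Step 2: the estimated score.** Write $r-\bar r_S\mathbf 1=\varepsilon-v$, where $v=\Delta+(\bar\varepsilon_S-\bar\Delta_S)\mathbf 1$. Then
$$\|v\|^2=O_p(k/(\eta\kappa)),\qquad \|v\|^2/m=O_p(\kappa^8/\eta).$$
The functions $\phi_j,\phi_j',\phi_j''$ are bounded by one. The vector $\vartheta$ is bounded and Lipschitz in $(B,a)$, with constants polynomial in $J$. Hence $\|\vartheta(\hat P)-\vartheta(F)\|=O_p(\kappa^3)$.

For either score, the root mean square difference between $\psi(r_i)$ and $\xi_N(\varepsilon_i)$ is thus $o_*$, both over $S$ and over the whole sample. The corresponding sample standard deviations of $\xi_N(\varepsilon_i)$ equal $\tau_N+o_*$. This follows as in Lemma 2 for the linear score, and from Chebyshev's inequality for the adaptive one. In particular, $\hat\tau=\tau_N+o_*$.

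**Step 3: the permutation law.** Let $y_i$ be $\xi_N(\varepsilon_i)$ clipped to $[-1/\kappa,1/\kappa]$. Clipping changes the vector by $o_*$ in root mean square. By (2), $w^\top\psi(r_\pi)$ and $w^\top y_\pi$ differ by $o_*$ in mean square over $\pi$.

Bolthausen (1984) bounds the Kolmogorov distance between the law of $w^\top y_\pi$ and $\mathcal N(0,\mathrm{sd}(y)^2)$ by
$$\frac{C\sum_i|w_i|^3\sum_j|y_j-\bar y|^3}{N\,\mathrm{sd}(y)^3}\le\frac{C'\|w\|_\infty}{\kappa\,\mathrm{sd}(y)}.$$
This is $O(\kappa^8)$ if $\mathrm{sd}(y)\ge\kappa$. Otherwise both laws are within Lévy distance $\kappa^{2/3}$ of the point mass at zero. So the permutation law of $w^\top\psi(r_\pi)$ is within Lévy distance $o_*$ of $\mathcal N(0,\tau_N^2)$. Since $1/\varphi(L+1)=O(\eta^{-2})$, inversion gives
$$\sup_{|z|\le L}|c(z)-\tau_Nz|=o_*.\tag{11}$$

**Step 4: the statistic.** We claim that
$$w^\top\psi(r)=w^\top\xi_N(\varepsilon)-(1+o_*)\,w^\top\Delta+o_*.\tag{12}$$
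For the linear score this holds without remainders. For the adaptive score, $w^\top v=w^\top\Delta$, and Taylor's formula gives
$$w^\top\phi_j(\varepsilon-v)=w^\top\phi_j(\varepsilon)-(\mathbb E\phi_j')\,w^\top\Delta-\sum_iw_i\big(\phi_j'(\varepsilon_i)-\mathbb E\phi_j'\big)v_i+O(\|w\|_\infty\|v\|^2).$$
Project the vector with entries $w_i(\phi_j'(\varepsilon_i)-\mathbb E\phi_j')$ onto the span of $\mathbf 1$ and $\mathbb X$. The projection has mean square norm at most $(k+1)\|w\|_\infty^2$. Summed in absolute value over $j\le J$, the last two terms are therefore $O_p(Jk\|w\|_\infty/(\eta\kappa))=O_p(\kappa^8)$. Multiplying by the coordinates of $\vartheta(\hat P)$ and using Steps 1 and 2 gives (12).

Since $w^\top\xi_N(\varepsilon)=O_p(1)$, equations (11), (12) and $w^\top\psi(r)=c(z)$ imply (10). $\square$

## Appendix B: Asymptotics for the Intervals

We prove Theorem 2. Put
$$W=N^{-1/2}\sum_{i=1}^N\chi(\varepsilon_i)+d\,w^\top\xi_N(\varepsilon).$$

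**Trimmed risk measures.** Let $t$ be any of the numbers (3). By (1) and Lemmas 1–3,
$$\sqrt N(t-\theta)=d\,w^\top\Delta+\sqrt N\int g(u)\big[G(u)-\hat F(Q(u))\big]d\mu(u)+D\,o_*=W+R(G,z)+D\,o_*.$$
Replacing $g$ by $\hat g$ in $R$ is justified because $\sqrt N|G(u)-u|=O(L)$.

Under the reference law that defines $R^*$, replacing $(\hat g,\hat\tau)$ by $(g,\tau)$ changes $R/D$ by $o_p(1)$ in mean square. The integral term then becomes a normalized sum of bounded iid variables, with limiting variance $\omega^2$. The central limit theorem, along subsequences on which $d/D$ converges, gives $R^*=z_\eta\sqrt{\omega^2+\tau^2d^2}+o_p(D)$. Therefore
$$\sup_{t\in\mathcal C}\big|\sqrt N(t-\theta)-W\big|\le z_\eta\sqrt{\omega^2+\tau^2d^2}+o_p(D).\tag{13}$$

**Average Value-at-Risk.** By Lemma 1, every candidate $q$ equals $Q(\alpha)+O_p(s)$. Thus $v=\Delta+(q-Q(\alpha))\mathbf 1$ has norm $O_p(s\sqrt N)$. Put
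$$h_i(v)=\frac{[\varepsilon_i-Q(\alpha)-v_i]_+-[\varepsilon_i-Q(\alpha)]_+}{1-\alpha}.$$
For deterministic $v$, (7) gives $\mathbb Eh_i(v)=-v_i+O(v_i^2)$. Symmetrization and the contraction inequality give
$$\mathbb E\sup_{v\in\mathcal V_M}\Big|\sum_{i\in T}\big(h_i(v)-\mathbb Eh_i(v)\big)\Big|\le CMs\sqrt{N(k+1)}.$$
Together with (8), this yields
$$A+\bar V_T=q+\frac1n\sum_{i\in T}\frac{[r_i-q]_+}{1-\alpha}=\theta+\frac1n\sum_{i\in T}\chi(\varepsilon_i)+O_p(s^2).\tag{14}$$
Here $\sqrt Ns^2/D=\sqrt{\lambda_1}/\eta=o_*$. Replacing the average of $\chi$ over $T$ by the full average costs $O_p(\sqrt{\kappa/N})$.

As in Lemma 2, $\mathrm{sd}(V_i)_{i\in T}=\omega+o_*$. The definition of $Z_1$ and the bound $|Z_1|\le L$ then give $\sqrt N\,\bar V_T=\hat\gamma Z_1+o_*$. By (1) and (10),
$$\sqrt N\big(b^\top(x-\bar X)+A-\theta\big)=W-(\hat\gamma Z_1+\hat\tau dz)+D\,o_*.$$
Now (5) implies (13).

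**Conclusion.** Part (ii) follows from (13). For part (i), note that the least squares slope is admissible and has $\Delta=H\varepsilon$, so $w^\top\Delta=w^\top\varepsilon$. Apply Lemma 1 to the whole sample. For $\mathsf{AV@R}_\alpha$, apply also (14) to the whole sample, with $q$ the empirical $\alpha$-quantile of $r$. In both cases $\sqrt N(\tilde\theta-\theta)=W+o_p(D)$.

The two terms of $W$ are uncorrelated because $\sum_iw_i=0$, so $\operatorname{Var}W=\omega^2+\sigma^2d^2$. Lindeberg's condition holds because $\|w\|_\infty\to0$. Together with (13), this proves (i). $\square$

## Appendix C: Proofs of the Lower Bounds

**Proof of Theorem 3.** Let $h$ be bounded, centered under $F$ and close to $\chi$ in $L_2(F)$. Put $\Gamma^2=\mathbb Eh^2+d^2/I$. For real $t$, give the errors the density $(1+th/(\Gamma\sqrt N))f$, and shift the regression vector by $t\,d\,w/(I\Gamma)$. In the Average Value-at-Risk case, these error laws belong to $\mathcal F_K$ for large $N$.

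The family $(1+ah(y-b))f(y-b)$ is differentiable in quadratic mean at $(a,b)=0$, with scores $h$ and $\ell$. Since $\sum_iw_i=0$ and $\|w\|_\infty\to0$, the model indexed by $t$ is locally asymptotically normal with information one.

The derivative of $\rho$ along $(1+ah)f$ at $a=0$ is $\mathbb E[\chi h]$. For trimmed $\rho$, this follows by inverting (7). For $\mathsf{AV@R}_\alpha$, it follows from the formula $\min_q\{q+\mathbb E[\varepsilon-q]_+/(1-\alpha)\}$, whose minimizer is unique. Thus
$$\sqrt N(\theta_t-\theta)=t\,\Gamma'+o(1),\qquad \Gamma'=\big(\mathbb E[\chi h]+d^2/I\big)/\Gamma.$$

By contiguity, the length bound holds for each fixed $t$. So for $z'>z$, the midpoint of $\mathcal C'$ is within $z'\sqrt{(\omega^2+d^2/I)/N}$ of $\theta_t$ with probability at least $1-\delta-o(1)$. By the local asymptotic minimax theorem (van der Vaart and Wellner 1996, Theorem 3.11.5), an estimator can be within $a$ of every fixed $t$ with this probability only if $a\ge z_0$. As $h\to\chi$, the ratio $\Gamma'/\sqrt{\omega^2+d^2/I}$ tends to one uniformly in $d$. Hence $z\ge z_0$. $\square$

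For Theorem 4, let $\mathbf X$ be the uncentered Gaussian design matrix, and let $\Pi$ be the projection onto the orthogonal complement of its range. Norms of functions are taken in $L_2$ of the standard Gaussian measure.

**LEMMA 4.** *If $h$ belongs to the Hermite space of degree $j$ on $\mathbb R^N$, then*
$$\mathbb E_{\mathbf X}\big\|\mathbb E[h(\varepsilon)\mid\mathbf X,\Pi\varepsilon]\big\|^2\le\big(e^{-kj/(5N)}+e^{-k/5}\big)\|h\|^2.$$

*Proof.* Let $j\ge1$ and $\|h\|=1$. For a unit vector $u$, expand $h$ in Hermite polynomials of $u^\top\varepsilon$, and let $p_l$ be the squared norm of the part of degree $l$. Integrating out the direction $u$ preserves the Hermite space and leaves squared norm $p_0$. Moreover,
$$\sum_llp_l=\|\partial_uh\|^2,\qquad \sum_ll(l-1)p_l=\|\partial_u^2h\|^2.$$
For $u$ uniform on the sphere, these have means
$$\frac jN\qquad\text{and}\qquad\frac{2j(j-1)+\|\mathcal Dh\|^2}{N(N+2)},$$
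where $\mathcal D$ is the Laplacian.

On the Hermite space of degree $i$, the commutator $\mathcal D\mathcal D^*-\mathcal D^*\mathcal D$ equals $4i+2N$. So the squared norm $c_j$ of $\mathcal D$ on degree $j$ satisfies $c_j=c_{j-2}+4(j-2)+2N$, with $c_0=c_1=0$. By induction, $c_j\le j(N+j)$.

It follows that $\mathbb E\sum_ll^2p_l\le2j/N+3j^2/N^2$. The Cauchy–Schwarz inequality gives
$$1-\mathbb Ep_0\ge\frac j{2N+3j}\ge\frac{\min\{j/N,1\}}5.$$
Now integrate out the directions of the $k$ independent columns of $\mathbf X$ in turn. Conditioning the result on $\Pi\varepsilon$ yields $\mathbb E[h\mid\mathbf X,\Pi\varepsilon]$ and does not increase the norm. $\square$

**Proof of Theorem 4.** We first construct a perturbed error law. Fix a Schwartz function $U$ whose Fourier transform is even, nonnegative, nonzero and supported in $\{1\le|\zeta|\le2\}$. Then $U(0)>0$. Put $q=\Phi^{-1}(\alpha)$ and $t=k/(5N)$, and define $\nu,a>0$ by
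$$\nu^2=\frac t{4\log N},\qquad a^2\nu\int U'^2=\frac k{10N}.$$
Then $a\asymp(k\log N/N)^{1/4}\to0$. Let $h_0(y)=aU'((y-q)/\nu)$ and $h=h_0-\int h_0\varphi$. For large $N$, $(1+h)\varphi$ is a density bounded by one. Call its cdf $F_1$.

By the Fourier support condition, convolving $h_0$ with a normal law of variance at least $t/2$ gives a function bounded by $Ca/N$. Hence $|\int h_0\varphi|\le Ca/N$. Since $1-e^{-t}\ge t/2$, also $\|P_{t/2}h\|\le Ca/N$, where $P_t$ is the Ornstein–Uhlenbeck semigroup. In addition $\|h\|^2\le k/(10N)$, and
$$F_1(q)-\alpha=(1+o(1))\,a\nu\,\varphi(q)U(0).$$
The $\alpha$-quantiles of $F_1$ and $\Phi$ therefore differ by some $\varrho\ge c'(k/N)^{3/4}(\log N)^{-1/4}$.

Next we show that the two laws cannot be told apart. Apply Lemma 4 to each Hermite component of the likelihood ratio $\prod_i(1+h(\varepsilon_i))$. The second moment of the likelihood ratio of $(\mathbf X,\Pi\varepsilon)$ is at most
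$$\big(1+\|P_{t/2}h\|^2\big)^N+e^{-k/5}\big(1+\|h\|^2\big)^N=1+o(1).$$
So the laws of $(\mathbf X,\Pi\varepsilon)$ under $F_1$ and $\Phi$ are at total variation distance $o(1)$.

Take $\beta_0=0$ and $\beta\sim\mathcal N(0,M^2\mathrm{Id})$. The data are equivalent to $(\mathbf X,\Pi\varepsilon,\hat b)$, where $\hat b=\beta+(\mathbf X^\top\mathbf X)^{-1}\mathbf X^\top\varepsilon$. For fixed $N$, the total variation distance between the law of this triple and that of $(\mathbf X,\Pi\varepsilon,\beta)$ vanishes as $M\to\infty$. For large enough $M=M_N$, the two mixture laws of the data are thus at distance $o(1)$.

Under either error law, rotation invariance of $\mathbf X$ gives
$$\mathbb E\big[x^\top(\hat b-\beta)\big]^2=\frac{\|x\|^2\,\mathbb E\varepsilon_1^2}{N-k-1}=o(\varrho^2).$$
So under each mixture, with probability at least $1-\delta-o(1)$, the interval $\mathcal C'-x^\top\hat b$ comes within $\varrho/4$ of the corresponding error quantile. These two events depend only on the data and the randomization. Under the normal mixture they therefore hold together with probability at least $1-2\delta-o(1)$, and then $|\mathcal C'|\ge\varrho/2$. Some value of $\beta$ attains at least this average probability. $\square$

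## References

Bahadur, R. R., L. J. Savage. 1956. The nonexistence of certain statistical procedures in nonparametric problems. *Annals of Mathematical Statistics* **27** 1115–1122.

Berger, R. L., D. D. Boos. 1994. P values maximized over a confidence set for the nuisance parameter. *Journal of the American Statistical Association* **89** 1012–1016.

Bickel, P. J. 1982. On adaptive estimation. *Annals of Statistics* **10** 647–671.

Bolthausen, E. 1984. An estimate of the remainder in a combinatorial central limit theorem. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* **66** 379–386.

Chaudhuri, S., E. Zivot. 2011. A new method of projection-based inference in GMM with weakly identified nuisance parameters. *Journal of Econometrics* **164** 239–251.

Chernozhukov, V., C. Hansen, M. Jansson. 2009. Finite sample inference for quantile regression models. *Journal of Econometrics* **152** 93–103.

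Chun, S. Y., A. Shapiro, S. Uryasev. 2011. Conditional Value-at-Risk and Average Value-at-Risk: Estimation and asymptotics. MPRA Paper 33115.

Cox, D. D. 1985. A penalty method for nonparametric estimation of the logarithmic derivative of a density function. *Annals of the Institute of Statistical Mathematics* **37** 271–288.

Dufour, J.-M. 2006. Monte Carlo tests with nuisance parameters. *Journal of Econometrics* **133** 443–477.

Guan, L. 2023. A conformal test of linear models via permutation-augmented regressions. arXiv:2309.05482.

Hallin, M., C. Vermandele, B. J. M. Werker. 2008. Semiparametrically efficient inference based on signs and ranks for median-restricted models. *Journal of the Royal Statistical Society B* **70** 389–412.

He, X., K. M. Tan, W.-X. Zhou. 2023. Robust estimation and inference for expected shortfall regression with many regressors. *Journal of the Royal Statistical Society B* **85**. arXiv:2212.05565.

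Huber, P. J. 1981. *Robust Statistics*. Wiley, New York.

Lei, L., P. J. Bickel. 2021. An assumption-free exact test for fixed-design linear models with exchangeable errors. *Biometrika* **108** 397–412.

Mammen, E. 1996. Empirical process of residuals for high-dimensional linear models. *Annals of Statistics* **24** 307–335.

Romano, J. P., M. Wolf. 2000. Finite sample nonparametric inference and large sample efficiency. *Annals of Statistics* **28** 756–778.

Shao, Q.-M. 2005. An explicit Berry–Esseen bound for Student's t-statistic via Stein's method. A. D. Barbour, L. H. Y. Chen, eds., *Stein's Method and Applications*. World Scientific, Singapore, 143–155.

Siddiqui, M. M. 1960. Distribution of quantiles in samples from a bivariate population. *Journal of Research of the National Bureau of Standards* **64B** 145–150.

van der Vaart, A. W., J. A. Wellner. 1996. *Weak Convergence and Empirical Processes*. Springer, New York.
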